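# Nearly optimal dimension-free branching for semidefinite relaxations of nonconvex quadratic programs on a ball

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $m\ge 2$ quadratic inequalities in $n$ variables. One of them describes the unit ball, and all coefficient matrices have spectral norm at most one. Suppose that no point satisfies the system within a tolerance $\varepsilon\le 1$. We show that eigenvector branching, in a suitably chosen metric, gives a tree of depth $O(m\log^2 m\,\log(2/\varepsilon))$ in which every leaf has an infeasible semidefinite relaxation. The bound depends neither on $n$ nor on the number of negative eigenvalues. For $m\ge 19$ and $\varepsilon\le m^{-54}$ it is optimal up to the factor $\log^2 m$, even with arbitrary hyperplane branchings and set-semidefinite relaxations. For nonnegative variables and completely positive relaxations, four constraints can already force exponentially many leaves. The results concern the size of the tree, not the time needed to find it.

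**Keywords** Quadratic programs · Semidefinite and set-semidefinite relaxations · Spatial branch-and-bound · S-lemma

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

A slab $\alpha\le u^Tx\le\beta$ is the solution set of the quadratic inequality $(u^Tx-\alpha)(u^Tx-\beta)\le0$. Splitting space into a slab and two half-spaces therefore replaces a quadratic program by three programs of the same kind. Kojima and Tunçel [14] described the feasible set of the semidefinite (SDP) relaxation of such a program. Ahmed and Still [4] studied copositive and general set-semidefinite (K-SD) relaxations, and concluded that these too need further restrictions to become sharp. We ask how much branching is needed to supply those restrictions.

For normalized programs with $m$ constraints on a ball, the answer is governed by $m$ and the tolerance $\varepsilon$ alone. We prove that $(2/\varepsilon)^{O(m\log^2m)}$ SDP relaxations suffice (Theorem 2). For $m\ge19$ and $\varepsilon\le m^{-54}$, as many as $(1/\varepsilon)^{\Omega(m)}$ can be necessary, even if every node has its K-SD relaxation (Theorem 3). Up to a logarithmic factor in the exponent, $m$ quadratic constraints in any dimension thus cost as much as a grid search in $m$ variables. For the problem of minimizing a quadratic over two ellipsoids the depth is $O(\log(2/\varepsilon))$.

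For fixed $m$, methods from real algebraic geometry give polynomial algorithms [6,8,13], with an exponent of $n$ that grows with $m$. They do not analyse relaxations. Exactness results for relaxations need special structure, see [9] and its references, and stronger relaxations for two ellipsoids are still being developed [11]. Disjunctions along eigenvectors were used in [19], and Anstreicher [5] found eigenvector branching very effective for two ellipsoids. The published worst-case bounds for spatial subdivision that we know of are exponential in the number of negative eigenvalues [21] or in the dimension, as for the nets in [3].

Our proof uses a potential function built from two known devices, the change of density of Lewis [16] and the matrix expression in Lehner's norm formula [15]. If a certain optimal SDP solution has a large eigenvalue, one branching lowers the potential. If it has none, the system has an approximate real solution. The idea that a well spread SDP solution forces real solvability is due to Barvinok and Rudelson [7], whose threshold is of order $1/m$. We need a threshold of order $1/\log^2m$ in a different normalization, and obtain it from a multiscale version of Agrachev's index method [1,2].

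It remains open whether the factor $\log^2m$ can be removed, and how efficiently the metric in our branching rule can be computed.

## 2 Notation and known results

We write $\mathcal S_n$ for the symmetric $n\times n$ matrices, $A\bullet B$ for their inner product and $\preceq$ for the semidefinite order. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For $A\in\mathcal S_n$ let $A=A_+-A_-$ be the spectral splitting into positive semidefinite parts, and let $\operatorname{ind}A=\operatorname{rank}A_-$.

Let $S=\{q_1,\dots,q_m\}$, $m\ge2$, where

$$q_j(x)=\gamma_j+2c_j^Tx+x^TC_jx,\qquad Q_j=\begin{pmatrix}\gamma_j&c_j^T\\c_j&C_j\end{pmatrix}.$$

We call $S$ *normalized* if $q_1(x)=|x|^2-1$ and $\|Q_j\|\le1$ for all $j$. We call it *$\varepsilon$-infeasible* if no $x$ satisfies $q_j(x)<\varepsilon$ for all $j$. By compactness, every infeasible normalized system $q_j\le 0$ is $\varepsilon$-infeasible for some $\varepsilon>0$. The feasible set of the SDP relaxation is

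$$\mathcal F^{\rm SDP}(S)=\Big\{(x,X)\ \Big|\ Q_j\bullet\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\le0\ \ \forall j,\quad X\succeq xx^T\Big\}.$$

It is compact if $S$ is normalized.

A *slab tree* has the system $S$ at its root. Each inner node has three children. For some $u\neq0$ and $\alpha<\beta$, they are obtained by adding to the constraints of the node one of

$$u^Tx\le\alpha,\qquad (u^Tx-\alpha)(u^Tx-\beta)\le0,\qquad u^Tx\ge\beta .$$

The constraints added on the path to a node define a polyhedron, its *cell*. The *SDP relaxation of a node* is that of $S$ together with these constraints.

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^m$, and $w(D)=\mathbb E\sup_{\mu\in D}\xi^T\mu$. We use three known estimates.

**Theorem 1**

(a) ([20, Sect. 4.1]) *If $N\times N$ matrices $H_i$ satisfy $\sum_iH_iH_i^T\preceq vI$ and $\sum_iH_i^TH_i\preceq vI$, then $\mathbb E\|\sum_i\xi_iH_i\|^2\le2v(1+\log 2N)$.*

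(b) ([18]) *Let $D=-D\subset\mathbb R^m$ be compact and convex, and let $1\le k\le m$. There is a subspace $E$ of dimension at most $k$ such that all points of $D\cap E^\perp$ have norm $O(w(D)/\sqrt k)$.*

(c) (Sudakov–Fernique) *For bounded $D$ and any $m\times m$ matrix $H$ we have $\mathbb E\sup_{\mu\in D}\mu^TH\xi\le\|H\|\,w(D)$.*

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 SDP relaxation with branching

The system $|x|^2\le1$, $|x|^2\ge1$ shows that the SDP solution used for branching must be chosen with care. Every pair $(0,uu^T)$ with $|u|=1$ is feasible for the relaxation. After fewer than $n$ slabs around the origin, one of these pairs still survives. It is better to look at $(0,I/n)$, whose eigenvalues are all small. The next lemma, proved in Sect. 4, says that a solution of this kind signals real solvability.

**Lemma 1** *There is an absolute constant $c_0>0$ such that the following holds with $\eta=c_0/\log^2m$. Let $p_1,\dots,p_m$ be quadratic functions on $\mathbb R^n$, let $T$ be an invertible $m\times m$ matrix, and let $\varepsilon_0>0$. Write*

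$$\sum_j(T\mu)_j\,p_j(z)=\gamma(\mu)+2b(\mu)^Tz+z^TA(\mu)z,\qquad A(\mu)=\sum_i\mu_iA_i,\quad b(\mu)=\sum_i\mu_ib_i .$$

*Suppose that there are matrices $V,Y\succeq0$ such that*

(i) $\sum_iA_i^2\preceq I$, $\ V\preceq2\eta I$, $\ \operatorname{tr}V\le2m$;

(ii) $V\preceq Y\preceq3V$, $\ \sum_iA_iYA_i+\sum_ib_ib_i^T\preceq2V$;

(iii) $\operatorname{tr}(A(\mu)^2Y)+|b(\mu)|^2+\varepsilon_0^2|T\mu|^2=|\mu|^2$ *for all* $\mu$;

(iv) $\gamma(\mu)+A(\mu)\bullet V+\varepsilon_0\|T\mu\|_1\le0$ *whenever* $T\mu\ge0$.

*Then some $z$ satisfies $p_j(z)<0$ for all $j$.*

Conditions (i)–(iii) will come from the optimality conditions for a potential function. This leads to our main result.

**Theorem 2** *Let $S$ be normalized and $\varepsilon$-infeasible, $0<\varepsilon\le1$. There is a slab tree of depth*

$$O\big(m\log^2m\,\log(2/\varepsilon)\big)$$

*in which the SDP relaxation of every leaf is infeasible.*

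*Proof* Take $\eta$ from Lemma 1 and put $\varepsilon_0=\varepsilon/2$.

*Step 1: the potential.* For positive definite $W\in\mathcal S_m$ let $\Phi_W(Z)=\sum_{j,k}W_{jk}C_jZC_k$. This map is self-adjoint on $\mathcal S_n$ and preserves positive semidefiniteness. Call $\theta=(W,P)$ *admissible* if $P\succ0$ and

$$\Phi_W(P^{-1})\preceq P. \tag{1}$$

Put $g_j(x)=c_j+C_jx$ and $h(W)=\operatorname{tr}W-\log\det W-m\ge0$. With $\Gamma=X-xx^T$ define

$$\begin{aligned}F_\theta(x,X)={}&P\bullet\Gamma+\eta\log\det(I+\eta^{-1}P\Gamma)\\&+\Big[\sum_{j,k}W_{jk}\,g_j(x)^TP^{-1}g_k(x)+\Phi_W(P^{-1})\bullet\Gamma\Big]+h(\varepsilon_0^2W).\end{aligned}$$

All terms are nonnegative when $\Gamma\succeq0$, and the bracket is affine in $(x,X)$. For a node whose SDP relaxation has feasible set $\mathcal R\ne\emptyset$, let

$$f(\theta)=\max_{\mathcal R}F_\theta,\qquad \Psi=\inf\{f(\theta)\mid\theta\text{ admissible}\}\ge0 .$$

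At the root the pair $W=I$, $P=\sqrt m\,I$ is admissible. Since $\operatorname{tr}\Gamma\le1$ and $|g_j(x)|^2+C_j^2\bullet\Gamma\le1+\operatorname{tr}X\le2$, we get

$$\Psi\le4\sqrt m+2m\log(2/\varepsilon)\quad\text{at the root}.$$

It therefore suffices to branch each node with $\mathcal R\neq\emptyset$ so that $\Psi$ drops by at least $\eta/20$ in every child with a feasible relaxation.

*Step 2: choice of $\theta$.* Let $(x,X)$ maximize $F_\theta$ on $\mathcal R$. Let $(x',X')\in\mathcal R$, $\Gamma'=X'-x'x'^T$ and $d=x'-x$. The derivative of $\Gamma$ along the segment towards $(x',X')$ is $\Gamma'-\Gamma+dd^T$. The gradient of the first two terms of $F_\theta$ with respect to $\Gamma$ is $\succeq P$. So first-order optimality gives

$$F_\theta(x',X')\le f(\theta)-d^TPd-\eta\sum_i(\tau_i-1-\log\tau_i), \tag{2}$$

where the $\tau_i>0$ are the eigenvalues of $(\eta P^{-1}+\Gamma)^{-1}(\eta P^{-1}+\Gamma')$. In particular the maximizer is unique. By Danskin's theorem [10], $f$ is continuously differentiable and its derivative is that of $F_\theta$ at the maximizer.

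For $\delta>0$ we minimize

$$f(\theta)+\delta\operatorname{tr}\big(P+\Phi_W(P^{-1})\big) \tag{3}$$

over admissible $\theta$. The minimum is attained. Indeed, on a sublevel set the term $h$ bounds $W$ and $W^{-1}$, and the trace bounds $P$. It also bounds $P^{-1}$, because $C_1=I$ gives $\Phi_W(P^{-1})\succeq\lambda_{\min}(W)P^{-1}$.

Choose $\delta\le\varepsilon_0/n$ so small that the minimum is at most $\Psi+\eta/25$. From now on $\theta$ is a minimizer and $(x,X)$ is the corresponding maximizer. Since $f(\theta)\ge\Psi$, we have

$$f(\theta)\le\Psi+\eta/25,\qquad \delta\operatorname{tr}P\le\eta/25. \tag{4}$$

*Step 3: a large eigenvalue gives progress.* Suppose that $P^{1/2}\Gamma P^{1/2}$ has an eigenvalue $\ge\eta$, with unit eigenvector $u$. Branch on the slab

$$\{y\in\mathbb R^n\mid |u^TP^{1/2}(y-x)|\le\sqrt\eta/2\}.$$

Let $(x',X')$ be feasible for the relaxation of a child. In the outer children $d^TPd\ge\eta/4$. In the middle child $u^TP^{1/2}\Gamma'P^{1/2}u\le\eta/4$, so that

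$$\min_i\tau_i\le\frac{\eta+\eta/4}{2\eta}=\frac58 .$$

Since $\frac58-1-\log\frac58>\frac1{11}$, inequality (2) gives $F_\theta(x',X')\le f(\theta)-\eta/11$ in all three cases. By (4), the potential of the child is at most $\Psi-\eta/20$.

*Step 4: there is always a large eigenvalue.* Suppose instead that $P^{1/2}\Gamma P^{1/2}\preceq\eta I$. Scaling up $P$ decreases $\Phi_W(P^{-1})-P$ at a positive definite rate, so Robinson's constraint qualification holds for (1). Hence problem (3) has a multiplier $Z\succeq0$ with $Z\bullet P=Z\bullet\Phi_W(P^{-1})$, see [10].

Put $\Gamma_\delta=\Gamma+\delta I$ and $g_j=g_j(x)$. Stationarity in $P$ and in $W$ reads

$$\Gamma_\delta+\Gamma_*=Z+P^{-1}\Big(\Phi_W(\Gamma_\delta+Z)+\sum_{j,k}W_{jk}g_jg_k^T\Big)P^{-1}, \tag{5}$$

$$(W^{-1})_{jk}=\operatorname{tr}\big(C_jP^{-1}C_k(\Gamma_\delta+Z)\big)+g_j^TP^{-1}g_k+\varepsilon_0^2I_{jk}. \tag{6}$$

Here $\Gamma_*=\Gamma^{1/2}(I+\eta^{-1}\Gamma^{1/2}P\Gamma^{1/2})^{-1}\Gamma^{1/2}$ satisfies $0\preceq\Gamma_*\preceq\Gamma$. We apply Lemma 1 with

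$$p_j(z)=q_j(x+P^{-1/2}z)-\varepsilon,\qquad T=W^{1/2},$$

$$V=P^{1/2}\Gamma_\delta P^{1/2},\qquad \tilde Z=P^{1/2}ZP^{1/2},\qquad Y=V+\tilde Z .$$

Equation (6) is condition (iii). Equation (5) gives

$$V\preceq\tilde Z+\sum_iA_iYA_i+\sum_ib_ib_i^T\preceq2V, \tag{7}$$

which implies (ii). Next, (1) says that $\sum_iA_i^2\preceq I$, and (4) gives $V\preceq2\eta I$. Summing (iii) over the unit vectors shows that

$$\sum_i\operatorname{tr}(A_i^2Y)+\sum_i|b_i|^2\le m .$$

By complementarity $\operatorname{tr}\tilde Z=\sum_i\operatorname{tr}(A_i^2\tilde Z)\le m$. Thus (7) gives $\operatorname{tr}V\le2m$, and (i) holds.

Finally, SDP feasibility gives $q_j(x)+C_j\bullet\Gamma\le0$, so $q_j(x)+C_j\bullet\Gamma_\delta\le n\delta\le\varepsilon_0$. This is (iv). Lemma 1 now yields a point at which all $q_j$ are smaller than $\varepsilon$, a contradiction. □

The theorem gives a bound for optimization problems, and a piecewise S-lemma for any number of constraints.

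**Corollary 1** *Let $S$ be normalized and $0<\varepsilon\le1$.*

(a) *Let $q_0$ be a quadratic function with $\|Q_0\|\le1$, and put $v(\varepsilon)=\inf\{q_0(x)\mid q_j(x)\le\varepsilon,\ j=1,\dots,m\}$. There is a slab tree of depth $O(m\log^2m\,\log(2/\varepsilon))$ whose least SDP bound $v_*$ over the leaves satisfies*

$$v(\varepsilon)-\varepsilon\le v_*\le v(0).$$

(b) *If $S$ is $\varepsilon$-infeasible, then $\mathbb R^n$ is a union of $(2/\varepsilon)^{O(m\log^2m)}$ polyhedra, on each of which a single function from $\operatorname{cone}(S)$ is positive.*

*Proof* (a) The upper bound holds for every tree. If $v(\varepsilon)=\infty$, apply Theorem 2 to $S$. Otherwise $|v(\varepsilon)|\le3$. Adding $(q_0-v(\varepsilon)+\varepsilon)/5$ to $S$ gives a normalized $(\varepsilon/5)$-infeasible system, and we use its tree.

(b) Fix a leaf of the tree from Theorem 2 with a nonempty cell. Let $(x,X)$ range over the pairs with $X\succeq xx^T$ that satisfy the linearized branching constraints. Consider all $y\in\mathbb R^m$ that dominate the vector of linearized values of $q_1,\dots,q_m$ at such a pair. This set is convex, and it is closed because $y_1$ bounds $\operatorname{tr}X$. It does not contain $0$. Strict separation gives $\lambda\ge0$ with $\sum_j\lambda_jq_j>0$ on the cell. □

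*Remark 1* The branching direction is an eigenvector of $X-xx^T$ in the metric $P$. Only the constraints of $S$ enter $F_\theta$, while the branching constraints act through $\mathcal R$. This is why their growing number does no harm. Problem (3) is not a convex program in $(W,P)$, and we make no claim about the cost of solving it.

## 4 Proof of the solvability lemma

We keep the assumptions of Lemma 1 and put $\Lambda=\log(m/\eta)$. As $c_0\to0$ we have $\eta\Lambda^2\to0$ uniformly in $m$. We may assume that $\eta\le1/16$. The constants in $O(\cdot)$ do not depend on $c_0$.

For a subspace $U\subset\mathbb R^n$ let $A'(\mu)$ be the compression of $A(\mu)$ to $U$. Define the sublinear functions

$$\nu(\mu)=\operatorname{tr}A'(\mu)_-,\qquad \varphi(\mu)=A(\mu)\bullet V+7\eta\,\nu(\mu)+\varepsilon_0\|T\mu\|_1,$$

and let $B=\{\mu\mid\varphi(\mu)\le1\}$. This is a closed convex semialgebraic set with $0$ in its interior. We first show that $B$ is small. It then follows that the quadratic forms indexed by $B$ can be approximated with few parameters.

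**Lemma 2** *The subspace $U$ can be chosen so that $\mathbb E\|A'(\xi)\|=O(\sqrt\Lambda)$ and $w(B)=O(\sqrt\Lambda)$. In particular $|\mu|=O(\sqrt\Lambda)$ on $B$, and $\varphi(\mu)>0$ for $\mu\ne0$.*

*Proof* Let $t\in(0,1]$, to be fixed below. By (ii), the matrix

$$V_1=V-\tfrac16Y-\tfrac{t^2}6\sum_iA_iYA_i$$

satisfies $0\preceq V_1\preceq V$. Lemma 4 of the Appendix gives matrices $0\preceq V_0\preceq2\eta I$ and $0\preceq Y_0\preceq6\eta I$, each of rank at most $m/\eta+2m^3$, such that

- $A_i\bullet V_0=A_i\bullet V_1$ for all $i$;
- $\operatorname{tr}(MY_0)=\operatorname{tr}(MY)$ for every product $M$ of at most three of the $A_i$.

Let $U$ be the sum of the ranges of $V_0$, $Y_0$ and all $A_iY_0$. Whatever $t$ is, $\dim U\le(m+2)(m/\eta+2m^3)$. Compression preserves the inequality $\sum_iA_i^2\preceq I$, so Theorem 1(a) gives $\mathbb E\|A'(\xi)\|^2=O(\Lambda)$.

We need a second random matrix. Let $H_i$ have the entries $(H_i)_{kj}=\operatorname{tr}(A_iA_kA_jY)$, and put $H(\xi)=\sum_i\xi_iH_i$. By (iii), the Gram matrix of the $A_iY^{1/2}$ in the Frobenius inner product is $\preceq I$. Bessel's inequality and (i)–(iii) give

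$$\sum_i|H_i^T\mu|^2\le\sum_j\|A(\mu)A_jY^{1/2}\|_F^2\le2\operatorname{tr}(A(\mu)^2Y)\le2|\mu|^2,$$

$$\sum_i|H_i\mu|^2\le\sum_k\|A_kA(\mu)Y^{1/2}\|_F^2\le|\mu|^2 .$$

So Theorem 1(a) applies again. There is thus an absolute $\kappa\ge1$ such that both $\mathbb E\|A'(\xi)\|^2$ and $\mathbb E\|H(\xi)\|^2$ are at most $\kappa\Lambda$. Fix $t=1/(4\sqrt{\kappa\Lambda})$.

Consider

$$V_\xi=V_0+\tfrac16(I-tA(\xi))\,Y_0\,(I-tA(\xi))\succeq0 .$$

Its range lies in $U$, and $\|V_\xi\|\le2\eta+\eta(1+t\|A'(\xi)\|)^2$. Hence $\mathbb E\|V_\xi\|\le6\eta$. Let $\zeta_\mu(\xi)$ denote $\operatorname{tr}(A(\xi)A(\mu)A(\xi)Y)$ minus its expectation. By the choice of $V_0$ and $Y_0$,

$$-\|V_\xi\|\,\nu(\mu)\le A(\mu)\bullet V_\xi=A(\mu)\bullet V-\tfrac t3\operatorname{tr}(A(\mu)A(\xi)Y)+\tfrac{t^2}6\zeta_\mu(\xi). \tag{8}$$

Taking expectations gives $A(\mu)\bullet V\ge-6\eta\nu(\mu)$. Consequently each of $A(\mu)\bullet V$, $\eta\nu(\mu)$ and $\varepsilon_0\|T\mu\|_1$ is at most $1$ on $B$. Polarizing (iii) and using (8), we obtain for $\mu\in B$

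$$\xi^T\mu\le\frac3t\Big(1+\frac{\|V_\xi\|}\eta\Big)+\frac t2\zeta_\mu(\xi)+b(\xi)^Tb(\mu)+\|\varepsilon_0T\xi\|_\infty. \tag{9}$$

Let $D$ be a nonempty bounded subset of $B$, and let $\xi'$ be an independent copy of $\xi$. Jensen's inequality, the rotation $(\xi,\xi')\mapsto(\xi+\xi',\xi-\xi')/\sqrt2$ and Theorem 1(c) give

$$\mathbb E\sup_D\zeta_\mu(\xi)\le\mathbb E\sup_D\big(\zeta_\mu(\xi)-\zeta_\mu(\xi')\big)=2\,\mathbb E\sup_D\mu^TH(\xi)\xi'\le\frac{w(D)}{2t}.$$

The Gram matrix of the $b_i$ has norm at most $4\eta\le1/4$, so $\mathbb E\sup_Db(\xi)^Tb(\mu)\le w(D)/4$. Also $\|\varepsilon_0T\|\le1$ by (iii). Therefore (9) yields

$$w(D)\le\frac{21}t+\frac{w(D)}2+\sqrt{2\log 2m}.$$

Exhausting $B$ by bounded sets gives $w(B)=O(\sqrt\Lambda)$. For $\mu\in B$ we have $|\mu|=\sqrt{2\pi}\,w(\{0,\mu\})\le\sqrt{2\pi}\,w(B)$. Since $B$ is bounded and $\varphi$ is positively homogeneous, $\varphi$ is positive away from $0$. □

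Fix this $U$, and consider on $\mathbb R\times U$ the quadratic forms

$$G(\mu)(s,z)=\gamma(\mu)s^2+2s\,b(\mu)^Tz+z^TA(\mu)z .$$

**Lemma 3** *There is $a=O(\Lambda)$ with the following properties. First, $\|A(\mu)\|\le a$ on $B$. Second, for every $1\le k\le m$ there is a continuous semialgebraic map $G_k$ from $B$ to the quadratic forms on $\mathbb R\times U$ such that*

$$|G(\mu)(s,z)-G_k(\mu)(s,z)|\le\eta s^2+\frac{2a}k|z|^2 .$$

*The form $G_k(\mu)$ is a semialgebraic function of $\gamma(\mu)$ and at most $2k$ further real parameters.*

*Proof* The first claim follows from $\|A(\mu)\|\le|\mu|$ and Lemma 2.

Let $D_1=2(B-B)$, and let $D_2$ be the symmetric compact convex set with support function $\|A'(\cdot)\|$. By Lemma 2 and Theorem 1(b) there are subspaces $E_1,E_2$ of dimension at most $k$, and a number $0<r=O(\sqrt{\Lambda/k})$, such that both sets $D_i\cap E_i^\perp$ lie in the ball of radius $r$.

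For $\mu\in B$ let $\hat\mu$ be the point of least norm in $2B\cap(\mu+E_1^\perp)$. It depends only on the projection of $\mu$ onto $E_1$, and $|\mu-\hat\mu|\le r$. By convex duality,

$$\inf_{y\in E_2}\|A'(\mu-\hat\mu-y)\|=\max_{u\in D_2\cap E_2^\perp}u^T(\mu-\hat\mu)\le r^2 .$$

Let $y$ be the point of least norm in $E_2$ with $\|A'(\mu-\hat\mu-y)\|\le2r^2$. Both least-norm problems are convex and have strictly feasible points; for the first one, $\mu$ lies in the interior of $2B$. Hence $\hat\mu$ and $y$ depend continuously on $\mu$. They are also semialgebraic. Put

$$G_k(\mu)(s,z)=\gamma(\mu)s^2+2s\,b(\hat\mu)^Tz+z^TA(\hat\mu+y)z .$$

Since $|b(\mu-\hat\mu)|^2\le4\eta r^2$, the error is at most $\eta s^2+6r^2|z|^2$. □

*Proof of Lemma 1* Suppose that there is no such $z$. Then the homogenized forms of $p_1,\dots,p_m$ on $\mathbb R\times U$ are never all negative. Indeed, a point where they are could be perturbed to have $s\ne0$.

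Let $L=\lceil\log_2m\rceil$ and $R_\ell(s,z)=\eta s^2+2a2^{-\ell}|z|^2$. For $\lambda$ in the standard simplex $\Delta\subset\mathbb R^m$ put $\mu=T^{-1}\lambda/\varphi(T^{-1}\lambda)$, so that $\varphi(\mu)=1$ and $T\mu\ge0$. Define

$$M_\ell(\lambda)=G_{2^\ell}(\mu)+R_\ell+2\sum_{\ell<i<L}R_i\quad(0\le\ell<L),\qquad M_L(\lambda)=G(\mu).$$

By Lemma 3,

$$G(\mu)+2\sum_{\ell<i<L}R_i\preceq M_\ell(\lambda)\preceq G(\mu)+2\sum_{\ell\le i<L}R_i .$$

Thus $M_0\succeq\dots\succeq M_L$, and

$$M_\ell(\lambda)(s,z)\le G(\mu)(s,z)+2L\eta s^2+8a2^{-\ell}|z|^2. \tag{10}$$

For $\ell<L$, the image of $(M_0,\dots,M_\ell)$ has dimension at most $1+\sum_{i\le\ell}2^{i+1}\le2^{\ell+2}$. For $\ell=L$ the bound $2^{\ell+2}$ holds because $\dim\Delta<m$. Apply Lemma 5 of the Appendix with $e=(1,0)$. It gives a $\lambda$ such that

$$M_0(\lambda)(1,0)\ge0,\qquad \operatorname{ind}M_\ell(\lambda)\le2^{\ell+2}\quad(0\le\ell\le L).$$

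By (10), the corresponding $\mu$ has $\gamma(\mu)\ge-2L\eta$.

Now restrict to $s=0$. The matrix $A'(\mu)$ has at most $2^{L+2}$ negative eigenvalues, and at most $2^{\ell+2}$ of them lie below $-8a2^{-\ell}$. Order them by decreasing absolute value. The first four have absolute value at most $a$. Grouping the others dyadically gives

$$\nu(\mu)\le4a+\sum_{\ell<L}2^{\ell+2}\cdot8a2^{-\ell}=4a+32aL .$$

With (iv) we conclude that

$$1=\varphi(\mu)\le7\eta\,\nu(\mu)-\gamma(\mu)=O(\eta\Lambda^2).$$

This is false if $c_0$ is small enough. □

## 5 K-SD relaxation with branching

We now show that stronger relaxations cannot improve Theorem 2 by much. A *hyperplane tree* is a binary tree in which each inner node splits its cell into $\ell(x)\le0$ and $\ell(x)\ge0$, for an arbitrary affine function $\ell$. Every slab tree gives a hyperplane tree with the same leaves.

Let $K\subset\mathbb R^n$ be a closed cone. For a cell $\Pi$, let $K_\Pi$ be the closed cone generated by $\{1\}\times(\Pi\cap K)$. The *K-SD relaxation of the node* consists of the linearized constraints of $S$ together with

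$$\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\mathcal C^*_{n+1}(K_\Pi)=\Big\{\sum_iz_iz_i^T\ \Big|\ z_i\in K_\Pi\Big\}.$$

At the root this is the relaxation of [4], and for $K=\mathbb R^n_+$ it is the completely positive one. It enforces every quadratic inequality that is valid on $\Pi\cap K$. A tree *refutes $S$ over $K$* if this relaxation is infeasible at every leaf.

**Theorem 3**

(a) *For $m\ge19$ and $0<\varepsilon\le m^{-54}$ there is a normalized $\varepsilon$-infeasible system of $m$ inequalities, in some dimension $n$, such that every hyperplane tree refuting it over $\mathbb R^n$ has $(1/\varepsilon)^{\Omega(m)}$ leaves.*

(b) *For every $n$ divisible by $4$ there is a normalized system of four inequalities with $\max_jq_j\ge n^{-27}$ on $\mathbb R^n_+$, such that every hyperplane tree refuting it over $\mathbb R^n_+$ has at least $e^{n/32}$ leaves.*

*Proof* We first construct the systems. Let $k,s\ge1$, $N=2^s$ and $d=ks$. The variables $u$ and $v$ each consist of $k$ blocks in $\mathbb R^N$. List the elements of $\{\pm1\}^s$ as $h_1,\dots,h_N$. Let $\sigma(u)\in\mathbb R^d$ be obtained by replacing each block $w$ of $u$ by $\sum_iw_ih_i$. Both systems contain the equation

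$$\sigma(u)^T\sigma(v)=\tfrac12. \tag{11}$$

For (a) we impose on each block $w$, with the abbreviation $y=\sum_ii\,w_i$, the equations

$$\sum_iw_i=1,\qquad\sum_iw_i^2=1,\qquad\sum_ii\,w_i^2=y,\qquad\sum_ii^2w_i^2=y^2. \tag{12}$$

For (b) we take $s=1$ and $k=n/4$, and impose instead the single inequality

$$\sum_{\text{blocks }w}\big((w_1+w_2-1)^2+w_1w_2\big)\le0. \tag{13}$$

Both (12) and (13) hold when every block is a coordinate unit vector.

Put $\rho=(200dN^2)^{-2}$, and suppose that (12) holds with errors at most $\rho$. Then

$$\sum_i(i-y)^2w_i^2\le\rho(1+|y|)^2\le9N^3\rho .$$

All indices but at most one satisfy $|i-y|\ge1/2$. Together with the first equation, this puts $w$ within $\ell_1$-distance $13N^2\sqrt\rho$ of a coordinate unit vector. The same is true for nonnegative blocks if (13) holds with error at most $\rho$.

In either case $\sigma(u)^T\sigma(v)$ is within $39dN^2\sqrt\rho<1/4$ of an integer. So (11) is violated by more than $\rho$.

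Pass to $x=(u,v)/\sqrt{2k}$ and write each equation as two inequalities. The coefficient matrices have order at most $3kN$ and entries of absolute value at most $2kN^2$. Divide them by $6k^2N^3$ and add the unit ball. The resulting system is normalized, and

$$\max_jq_j\ge\frac{\rho}{6k^2N^3}\ge(kN)^{-27} \tag{14}$$

on $\mathbb R^n$ in case (a), and on $\mathbb R^n_+$ in case (b). It has $16k+3$ and $4$ inequalities, respectively.

Next we show that a refuting tree has at least $e^{d/8}$ leaves. We use a rectangle argument of the kind known for linear threshold queries, see [12]. For $p,p'\in\{\pm1\}^d$ let $x(p,p')$ be the point whose blocks are coordinate unit vectors with $\sigma(u)=p$ and $\sigma(v)=p'$. It satisfies all constraints except (11).

We claim that a tree with $J$ leaves has a leaf whose cell contains $x(\mathcal A\times\mathcal B)$, for sets $\mathcal A,\mathcal B\subset\{\pm1\}^d$ of density at least $1/J$. Start at the root with the full sets. At a node write $\ell(x(p,p'))=\alpha(p)+\beta(p')$, and let $\tau$ be the fraction of its leaves that lie below the child $\ell\le0$.

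Choose $\alpha_0$ such that $\alpha\le\alpha_0$ on at least a fraction $\tau$ of $\mathcal A$, and $\alpha\ge\alpha_0$ on at least a fraction $1-\tau$. Choose $\beta_0$ likewise for $\mathcal B$. If $\alpha_0+\beta_0\le0$, pass to the child $\ell\le0$ with the two lower parts. Otherwise pass to the other child with the two upper parts. The product of the fractions along the path is $1/J$, which proves the claim.

By the bounded differences inequality [17], if two subsets of $\{\pm1\}^d$ have Hamming distance at least $r$, the product of their densities is at most $e^{-r^2/d}$. Suppose that $J<e^{d/8}$. Then $\mathcal A$ has distance less than $d/2$ from both $\mathcal B$ and $-\mathcal B$. So the cell contains one point $x(p,p')$ with $p^Tp'\ge1$ and another with $p^Tp'\le-1$. A convex combination of their lifted matrices satisfies the linearization of (11) and of all other constraints. The relaxation of this leaf is therefore feasible.

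Part (b) now follows from (14), since $d=n/4$ and $kN\le n$. For (a) take $k=\lfloor(m-3)/16\rfloor$ and $s=\lfloor\frac1{54}\log_2(1/\varepsilon)\rfloor$, and repeat constraints until there are $m$ of them. Then $kN\le\varepsilon^{-1/27}$, so the system is $\varepsilon$-infeasible by (14), and $d=\Omega(m\log(1/\varepsilon))$. □

In the range of part (a), the worst-case number of leaves thus lies between $(1/\varepsilon)^{\Omega(m)}$ and $(1/\varepsilon)^{O(m\log^2m)}$, for SDP and K-SD relaxations alike. Part (b) shows that Theorem 2 has no copositive counterpart in which the sign constraints are left out of the count $m$.

## Appendix

We prove the two auxiliary results used in Sect. 4. The first is a standard rank reduction.

**Lemma 4** *Let $0\preceq Y\preceq\rho I$ with $\rho>0$, and let $s$ linear functionals on $\mathcal S_n$ be given, among them the trace. There is a matrix $0\preceq Y_0\preceq\rho I$ of rank at most $\operatorname{tr}Y/\rho+s$ on which they take the same values as on $Y$.*

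*Proof* Work with matrices that are diagonal in an eigenbasis of $Y$. The conditions define a nonempty polytope in $[0,\rho]^n$. At a vertex, at most $s$ coordinates lie strictly between $0$ and $\rho$, and at most $\operatorname{tr}Y/\rho$ equal $\rho$. □

For $L=0$ the second result is an index bound of Agrachev's type [1,2]. The point of the general case is that a single multiplier works at all scales.

**Lemma 5** *Let $H_1,\dots,H_m\in\mathcal S_N$, and suppose that no $v$ satisfies $v^TH_jv<0$ for all $j$. Let $M_0\succeq\dots\succeq M_L$ be continuous semialgebraic maps from the standard simplex $\Delta\subset\mathbb R^m$ to $\mathcal S_N$. Assume that $M_L(\lambda)$ is a positive multiple of $\sum_j\lambda_jH_j$, and that the image of $(M_0,\dots,M_\ell)$ has dimension at most the integer $k_\ell$. Then for every $e\in\mathbb R^N$ there is a $\lambda\in\Delta$ with*

$$e^TM_0(\lambda)e\ge0\qquad\text{and}\qquad\operatorname{ind}M_\ell(\lambda)\le k_\ell\quad(0\le\ell\le L).$$

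*Proof* Otherwise $\Delta$ is covered by the relatively open sets

$$O_{-1}=\{e^TM_0e<0\},\qquad O_\ell=\{\operatorname{ind}M_\ell>k_\ell\}\quad(0\le\ell\le L).$$

Choose compact sets $\Delta_\ell\subset O_\ell$ that still cover $\Delta$. Put $M_{L+1}=M_L$.

We construct vectors $e_\ell$ and numbers $t_\ell\ge0$ by induction. With the invertible matrices $B_\ell=I+t_\ell(M_\ell)_-$, the map $v_\ell=B_{\ell-1}\cdots B_0e_\ell$ is to satisfy

$$v_\ell^TM_\ell v_\ell<0\quad\text{on }\Delta_{-1}\cup\dots\cup\Delta_{\ell-1}. \tag{15}$$

For $\ell=0$ take $v_0=e_0=e$.

Suppose that (15) holds for some $\ell\le L$. The matrices $(M_\ell)_-B_{\ell-1}\cdots B_0$, for $\lambda\in O_\ell$, form a semialgebraic set of dimension at most $k_\ell$. Each has rank greater than $k_\ell$. So the union of their kernels has dimension less than $N$.

Choose $e_{\ell+1}$ outside this union, and so close to $e_\ell$ that $v=B_{\ell-1}\cdots B_0e_{\ell+1}$ still satisfies (15). We have

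$$(B_\ell v)^TM_\ell(B_\ell v)\le v^TM_\ell v-2t_\ell\,|(M_\ell)_-v|^2 .$$

On the compact set $\Delta_\ell$ the norm $|(M_\ell)_-v|$ is bounded away from zero. For large $t_\ell$ the left side is therefore negative on $\Delta_{-1}\cup\dots\cup\Delta_\ell$. Since $M_{\ell+1}\preceq M_\ell$, this proves (15) for $\ell+1$.

In the end, the continuous functions $y_j(\lambda)=v_{L+1}(\lambda)^TH_jv_{L+1}(\lambda)$ satisfy $\lambda^Ty(\lambda)<0$ on all of $\Delta$. By Brouwer's theorem, some $\lambda$ equals the Euclidean projection of $\lambda+y(\lambda)$ onto $\Delta$. For this $\lambda$ we have $y_j(\lambda)\le\lambda^Ty(\lambda)<0$ for all $j$, contrary to the hypothesis. □
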